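\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,natbib,times}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{example}{Example}

\DeclareMathOperator{\E}{\mathbb{E}}
\DeclareMathOperator{\KL}{KL}
\DeclareMathOperator{\kl}{kl}
\DeclareMathOperator{\TV}{TV}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator*{\argmin}{arg\,min}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\normal}{\mathcal{N}}
\newcommand{\inner}[2]{\langle #1,#2\rangle}

\title{Exactly When Mirror Descent Is Exponential Weights}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Exponential Weights (EW) is the textbook example of Mirror Descent (MD). Van der Hoeven, Van Erven and Kot{\l}owski showed that this inclusion can sometimes be reversed: if the conjugate of the regularizer is the cumulant generating function of a regular exponential family, then MD plays the mean of EW on the same linear losses. We remove the exponential family assumption and determine how far the reversal goes. For an arbitrary Legendre regularizer, EW reproduces MD for some prior and some convex projection set if and only if the Bregman divergence dominates the square of a metric. The criterion is the same for lazy and greedy updates, and the agreement is exact in every round and for all learning rates. It is met whenever the regularizer or its conjugate has a locally Lipschitz gradient. This includes the $p$-norm algorithms and Matrix Exponentiated Gradient, whose potentials do not come from exponential families. In one dimension the criterion fails precisely when the mirror map is singular on an interval, so some instances of MD are not EW at all. Finally, either ingredient of EW can be fixed in advance. One Gaussian prior serves all $\alpha$-strongly convex regularizers, and on compact sets one projection set serves all regularizers with a continuous, positive definite Hessian.
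\end{abstract}

\section{Introduction}

\emph{Mirror Descent} (MD) \citep{NY83,BT03} turns a convex regularizer into an online learning algorithm. Each update balances a linearized loss against the Bregman divergence of the regularizer. When the actions are probability distributions and the divergence is the Kullback-Leibler (KL) divergence, the result is \emph{Exponential Weights} (EW), which reweights a prior by exponentiated losses and projects onto a convex set of distributions.

\Citet{HEK18} asked which instances of MD are, conversely, instances of EW, in the sense that MD plays the mean of an EW distribution on $\R^d$. They proved that this happens whenever the conjugate $F$ of the regularizer is the cumulant generating function of a regular exponential family. Their result covers Gradient Descent and the unnormalized relative entropy. The assumption is nevertheless restrictive. It forces $F$ to be analytic, which excludes the $p$-norm algorithms, and it also fails for analytic potentials such as that of Matrix Exponentiated Gradient.

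In this work we answer the question for all Legendre regularizers. The first step is to see that an exponential family is more than is needed. Any family of distributions with the right means and the right KL divergences will do, provided that linear equality constraints are added to the projection (Section~\ref{sec:setup}). Our main result is that such a family exists if and only if the Bregman divergence dominates the square of a metric, and that otherwise no prior and no convex projection set can reproduce even the first update of MD (Section~\ref{sec:main}). The condition follows from mild smoothness of either $F$ or $F^*$, but there are Legendre functions that violate it (Section~\ref{sec:condition}). We then show that the dependence on the regularizer can be confined to one ingredient of EW. Under strong convexity the prior may be taken Gaussian, with a sharp threshold for its variance (Section~\ref{sec:gauss}). For smooth regularizers the projection set may be fixed instead, and on compact sets unconstrained MD becomes an exact average of ordinary EW algorithms with finitely many experts each (Section~\ref{sec:strata}).

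\paragraph{Related Work}
The closest result is the theorem of \citet{HEK18}. It rests on the identity between Bregman and KL divergences within an exponential family \citep{AW01}, whose scope was determined by \citet{BMDG05}. The same identity underlies later connections between MD and probabilistic inference \citep{KKS21,KR23}. \Citet{Bal26} gives a recent broad account of EW and its role as entropic MD. A different line of work represents MD as reparametrized Gradient Descent. That correspondence is exact in continuous time \citep{AW20,LWLA22} and approximate in discrete time \citep{GLH22}, whereas ours is exact for arbitrary step sizes.

One step of our proof constructs distributions with prescribed KL divergences. For finitely many distributions, \citet{PST23} show that all strictly positive values can be prescribed. \Citet{Le05} solves an infinitesimal version, in which the Fisher metric and the Amari-Chentsov tensor are given. We need a continuum of distributions with prescribed means, on a set that need not be compact and for a divergence that need not be smooth. Like the embedding method of \citet{Nash54}, our constructions repeatedly remove a fixed fraction of a positive error. Section~\ref{sec:strata} combines this idea with Laplace's method and with the known fact that convex functions can be approximated by scaled log-sum-exp functions \citep[see e.g.][]{CGP20}.

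\section{Mirror Descent and Exponential Weights}
\label{sec:setup}

Let $F:\R^d\to(-\infty,\infty]$ be a \emph{Legendre function}. That is, $F$ is closed and convex, it is differentiable and strictly convex on the nonempty interior $\Theta$ of its domain, and $\|\nabla F\|\to\infty$ at the boundary of $\Theta$. Unmarked norms are Euclidean. The conjugate $F^*$ is then also Legendre, and $\nabla F$ is a homeomorphism from $\Theta$ onto the interior $\Omega$ of the domain of $F^*$, with inverse $\nabla F^*$ \citep[Theorem~26.5]{Roc70}. We write $\theta_w=\nabla F^*(w)$ for the mirror map and
\begin{equation}\label{eq:B}
B(u\|w)=F^*(u)-F^*(w)-\inner{\theta_w}{u-w}=F^*(u)+F(\theta_w)-\inner{\theta_w}{u}
\end{equation}
for the Bregman divergence of the regularizer $F^*$. It is continuous on $\Omega\times\Omega$ and positive off the diagonal. The Bregman divergence of another function $G$ is denoted by $B_G$. Throughout, $\cW\subseteq\R^d$ is a closed convex set of actions,
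\[
X=\cW\cap\Omega,
\]
and $w_1\in X$ is the starting point. We only consider distributions $P$ on $\R^d$ with a finite first moment, and write $\mu_P$ for the mean.

\begin{figure}[t]
\centering\small
\renewcommand{\arraystretch}{1.8}
\begin{tabular}{|c|c|}
\hline
\multicolumn{2}{|l|}{\textbf{Input:} gradients $g_1,g_2,\ldots\in\R^d$ and learning rates $\eta_1,\eta_2,\ldots>0$}\\
\multicolumn{2}{|l|}{\textbf{Lazy:} $h_t=\eta_t\sum_{s\le t}g_s$ and $\tau_t=1$.\qquad \textbf{Greedy:} $h_t=\eta_tg_t$ and $\tau_t=t$.}\\
\hline
Mirror Descent & Exponential Weights\\
\hline
$w_{t+1}=\argmin_{w\in\cW}\ \inner{h_t}{w}+B(w\|w_{\tau_t})$ &
$P_{t+1}=\argmin_{P\in\cP}\ \inner{h_t}{\mu_P}+\KL(P\|P_{\tau_t})$\\
\hline
\end{tabular}
\caption{Both algorithms on the linear losses $\inner{\cdot}{g_t}$, with update and projection merged.}
\label{fig:alg}
\end{figure}

The algorithms are shown in Figure~\ref{fig:alg}. We call an MD update \emph{defined} if $\theta_{w_{\tau_t}}-h_t\in\Theta$. It is then the Bregman projection of $\nabla F(\theta_{w_{\tau_t}}-h_t)$ onto $\cW$, which exists, is unique and lies in $X$ \citep[Theorem~3.12]{BB97}.

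EW is specified by a convex \emph{projection set} $\cP$ of distributions and a \emph{prior} $P_1\in\cP$. Its update is the KL projection onto $\cP$ of the reweighted measure $e^{-\inner{h_t}{x}}\,dP_{\tau_t}(x)$. Normalizing that measure has no effect on the projection. We therefore take the merged form as the definition, since it remains meaningful when the normalizer is infinite. It is also the form in which \citet{HEK18} prove their theorem.

We say that $(P_1,\cP)$ \emph{reproduces} lazy or greedy MD if the minima in the corresponding version of EW are attained and $\mu_{P_t}=w_t$ for all $t$, for every choice of gradients and learning rates for which the MD updates are defined. In particular, $P_1$ and $\cP$ may not depend on the losses, the learning rates or the horizon.

The link between the two algorithms is the following notion. A \emph{realization} of $F$ on a set $Z\subseteq X$ is a family of distributions $(Q_w)_{w\in Z}$ on $\R^d$ such that
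\begin{equation}\label{eq:real}
\mu_{Q_w}=w\qquad\text{and}\qquad \KL(Q_u\|Q_w)=B(u\|w)\qquad\text{for all }u,w\in Z.
\end{equation}
Its members are mutually absolutely continuous. Fix positive, finite versions of their relative densities, and set
\begin{align}
\xi_{u,w}(x)&=\ln\frac{dQ_u}{dQ_w}(x)-\inner{\theta_u-\theta_w}{x}+F(\theta_u)-F(\theta_w),\notag\\
\cP_Q&=\big\{P:\ \mu_P\in\cW,\ \ \E_P[\xi_{u,w}]=0\text{ for all }u,w\in Z\big\}.\label{eq:PQ}
\end{align}
The set $\cP_Q$ is convex, because it adds only linear equality constraints to the usual constraint on the mean.

\begin{lemma}[Realizations Give EW]\label{lem:real}
Let $w_1\in Z\subseteq X$ and let $(Q_w)$ be a realization of $F$ on $Z$. Then every $Q_w$ belongs to $\cP_Q$. Moreover, let $\cP\subseteq\cP_Q$ be any convex set that contains all $Q_w$, and let $P_1=Q_{w_1}$. Then lazy and greedy EW satisfy $P_t=Q_{w_t}$ as long as the corresponding MD iterates are defined and remain in $Z$.
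\end{lemma}

\begin{proof}
For $u,v,w\in Z$, \eqref{eq:real} and \eqref{eq:B} give
\[
\E_{Q_v}\Big[\ln\frac{dQ_u}{dQ_w}\Big]=B(v\|w)-B(v\|u)=\inner{\theta_u-\theta_w}{v}-F(\theta_u)+F(\theta_w),
\]
so $Q_v\in\cP_Q$. Now let $w=w_{\tau_t}$ and $u=w_{t+1}$, and assume inductively that $P_{\tau_t}=Q_w$. For $P\in\cP$, the constraint $\E_P[\xi_{u,w}]=0$ implies
\[
\inner{h_t}{\mu_P}+\KL(P\|Q_w)=\KL(P\|Q_u)+\inner{h_t+\theta_u-\theta_w}{\mu_P}-F(\theta_u)+F(\theta_w),
\]
where both sides may be $+\infty$. The first term on the right is uniquely minimized by $P=Q_u$. By first-order optimality of the MD update, the second term is minimized over $\mu_P\in\cW$ at $\mu_P=u$. Hence $P_{t+1}=Q_u$.
\end{proof}

\begin{example}[Exponential Families]
Suppose that $F(\theta)=\ln\int e^{\inner{\theta}{x}}dK(x)$ is the cumulant generating function of a regular exponential family. Then $dQ_w(x)=e^{\inner{\theta_w}{x}-F(\theta_w)}dK(x)$ is a realization with $\xi_{u,w}\equiv0$, so $\cP_Q=\{P:\mu_P\in\cW\}$. In this case Lemma~\ref{lem:real} is the theorem ``Mirror Descent as EW'' of \citet{HEK18}.
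\end{example}

\section{General Regularizers}

\subsection{Mirror Descent as Exponential Weights: A Characterization}
\label{sec:main}

Without an exponential family there is no obvious candidate for a realization. Our main result shows that its existence depends only on a lower bound for $B$. It also shows that realizations account for every instance of MD that EW can reproduce.

\begin{theorem}[Characterization of MD as EW]\label{thm:main}
For every Legendre function $F$, closed convex set $\cW$ and starting point $w_1\in X$, the following are equivalent.
\begin{enumerate}
\item[(a)] There is a metric $\rho$ on $X$ such that $\rho(u,w)^2\le B(u\|w)$ for all $u,w\in X$.
\item[(b)] $F$ has a realization on $X$.
\item[(c)] Some prior $P_1$ and convex set $\cP\subseteq\{P:\mu_P\in\cW\}$ reproduce both lazy and greedy MD.
\item[(d)] Some prior $P_1$ and convex set $\cP$ reproduce the first update of MD, for all $h_1$ for which it is defined.
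\end{enumerate}
If these conditions hold, then the prior may be taken discrete and $\cP$ may be taken of the form \eqref{eq:PQ}.
\end{theorem}

\begin{proof}
Lemma~\ref{lem:real} shows that (b) implies (c), and (c) clearly implies (d). Appendix~\ref{app:main} constructs a discrete realization from (a). Here we prove that (d) implies (a).

Write $\theta_1=\theta_{w_1}$. For $\theta\in\Theta$, let $w(\theta)$ and $P^\theta$ be the outputs of the first update for $h_1=\theta_1-\theta$. By assumption, $P^\theta$ has mean $w(\theta)$. Consider the value functions
\[
\Phi(\theta)=\max_{P\in\cP}\big\{\inner{\theta-\theta_1}{\mu_P}-\KL(P\|P_1)\big\},\qquad
\Phi_0(\theta)=\max_{w\in\cW}\big\{\inner{\theta-\theta_1}{w}-B(w\|w_1)\big\}.
\]
Both are finite and convex on $\Theta$, both vanish at $\theta_1$, and both have $w(\theta)$ as a subgradient at $\theta$. Along a segment in $\Theta$, the increment of a convex function is the integral of any selection of its subgradients. Therefore $\Phi=\Phi_0$.

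For $w\in X$ we have $w(\theta_w)=w$. Thus $Q_w:=P^{\theta_w}$ has mean $w$, and it minimizes $\KL(\cdot\|P_1)$ among the members of $\cP$ with that mean. The identity $\Phi(\theta_w)=\Phi_0(\theta_w)$ becomes
\begin{equation}\label{eq:value}
\KL(Q_w\|P_1)=B(w\|w_1).
\end{equation}
Now take $u,w\in X$. The mixture $M=\frac12(Q_u+Q_w)$ lies in $\cP$ and has mean $v=\frac12(u+w)$, so $\KL(M\|P_1)\ge B(v\|w_1)$. It follows that
\begin{align*}
\tfrac12\KL(Q_u\|M)+\tfrac12\KL(Q_w\|M)
&=\tfrac12\KL(Q_u\|P_1)+\tfrac12\KL(Q_w\|P_1)-\KL(M\|P_1)\\
&\le\tfrac12F^*(u)+\tfrac12F^*(w)-F^*(v)\ \le\ \tfrac12B(u\|w),
\end{align*}
where the last step uses $F^*(v)\ge F^*(w)+\frac12\inner{\theta_w}{u-w}$. By Pinsker's inequality, the left-hand side is at least $\frac12\TV(Q_u,Q_w)^2$, where $\TV$ is the total variation distance. Distributions with different means are different, so $\rho(u,w)=\TV(Q_u,Q_w)$ is a metric that satisfies (a).
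\end{proof}

The construction in Appendix~\ref{app:main} uses a mixture of countably many coins, whose biases depend on $w$. One group of coins produces the mean $w$ while using at most half of the divergence $B$. A second group supplies exactly the remaining divergence and leaves the mean unchanged.

The proof above also explains two features of our setup. First, the extra constraints in \eqref{eq:PQ} cannot be dropped in general. If $\cW=\R^d$ and $\cP=\{P:\mu_P\in\cW\}$, then the Donsker-Varadhan formula turns $\Phi=\Phi_0$ into
\[
F(\theta)-F(\theta_1)=\ln\E_{P_1}\big[e^{\inner{\theta-\theta_1}{x}}\big]\qquad\text{on }\Theta,
\]
so $F$ must be a cumulant generating function.

Second, the reweighted measures cannot always be normalizable. If $P_1$ has a finite Laplace transform near $0$, then $\ln\E_{P_1}[e^{\inner{\lambda}{x-w_1}}]=O(\|\lambda\|^2)$ as $\lambda\to0$. The Donsker-Varadhan formula and \eqref{eq:value} then force $B(w\|w_1)\ge c\|w-w_1\|^2$ near $w_1$, for some $c>0$. This fails for $F^*(w)=w^4$ at $w_1=0$, although that regularizer satisfies (a) by Corollary~\ref{cor:smooth} below. Section~\ref{sec:gauss} shows that all normalizers can be made finite under strong convexity.

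\subsection{Checking the Metric Condition}
\label{sec:condition}

Condition (a) turns out to be local, so no uniform bound on the curvature is needed. The next two corollaries are proved in Appendix~\ref{app:cor}.

\begin{corollary}\label{cor:smooth}
Suppose that, for each $w\in X$, either $\nabla F^*$ is Lipschitz near $w$ or $\nabla F$ is Lipschitz near $\theta_w$. Then EW reproduces lazy and greedy MD. In particular, this holds for all $\cW$ and $w_1$ if either $F$ or $F^*$ is twice continuously differentiable on the interior of its domain.
\end{corollary}

In one dimension, the mirror map $(F^*)'$ is increasing and hence differentiable almost everywhere. This leads to an explicit description of all exceptions.

\begin{corollary}\label{cor:oned}
Let $d=1$. Then EW can reproduce MD if and only if there is no interval of positive length in $X$ on which $(F^*)''=0$ almost everywhere.
\end{corollary}

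\begin{example}[An Instance of MD That Is Not EW]
Let $\psi$ be an increasing homeomorphism of $[0,1]$ with $\psi'=0$ almost everywhere, such as Minkowski's question mark function \citep{Sal43}. Extend it to $\R$ by $\psi(w+1)=\psi(w)+1$. Then $F^*(w)=\int_0^w\psi$ is a Legendre function, and $\Theta=\Omega=\R$. By Corollary~\ref{cor:oned}, no prior and no convex projection set reproduce the resulting algorithm on any interval $\cW$ of positive length. Multiplying the learning rates of EW by a constant does not help, since that amounts to rescaling $F^*$. The same conclusion holds for the mirror map $\varepsilon\psi(w/\varepsilon)$, which is uniformly within $\varepsilon$ of the mirror map of Gradient Descent.
\end{example}

\section{Strongly Convex and Smooth Regularizers}
\label{sec:universal}

In Theorem~\ref{thm:main}, both the prior and the projection set depend on $F$. We now show that, under standard assumptions, either one can be chosen before seeing $F$.

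\subsection{Mirror Descent as EW with a Gaussian Prior}
\label{sec:gauss}

\Citet{HEK18} obtain Gradient Descent from a Gaussian prior. A Gaussian prior in fact works for every strongly convex regularizer, as we prove in Appendix~\ref{app:gauss}.

\begin{theorem}[One Prior for All Strongly Convex Regularizers]\label{thm:gauss}
Suppose that $B(u\|w)\ge\frac\alpha2\|u-w\|^2$ for all $u,w\in X$, where $\alpha>0$, and let $\sigma^2>1/\alpha$. Then EW with prior $P_1=\normal(w_1,\sigma^2I)$ and a projection set of the form \eqref{eq:PQ} reproduces lazy and greedy MD. Every $P_t$ has a finite Laplace transform on all of $\R^d$, so the reweighted measures can be normalized before they are projected.
\end{theorem}

The threshold $1/\alpha$ cannot be lowered. Any distribution with mean $w$ has KL divergence at least $\|w-w_1\|^2/(2\sigma^2)$ from this prior. For $F^*(w)=\frac\alpha2\|w\|^2$, identity \eqref{eq:value} therefore requires $\sigma^2\ge1/\alpha$, unless $\cW$ is a single point.

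\begin{example}[The $p$-Norm Algorithms]
Let $d\ge2$, $1<p<2$ and $F^*(w)=\frac12\|w\|_p^2$ \citep{Gen03}. Then $F(\theta)=\frac12\|\theta\|_q^2$ with $1/p+1/q=1$. This function is homogeneous of degree two and is not a quadratic form, so it is not twice differentiable at $0$. Hence it is not a cumulant generating function. On the other hand, $B(u\|w)\ge\frac{p-1}2\|u-w\|_p^2$ \citep{BCL94} and $\|\cdot\|_p\ge\|\cdot\|_2$, so Theorem~\ref{thm:gauss} applies with $\alpha=p-1$.
\end{example}

\begin{example}[Matrix Exponentiated Gradient]\label{ex:meg}
On the symmetric $n\times n$ matrices, $n\ge2$, take $F(\theta)=\Tr e^\theta$ and let $\cW$ be the set of positive semidefinite matrices with unit trace \citep{TRW05}. On $X$, the divergence $B$ is the quantum relative entropy. It is at least half the squared trace norm of $u-w$ \citep{HOT81}, and the trace norm dominates the Frobenius norm. So Theorem~\ref{thm:gauss} applies with $\alpha=1$.

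Although $F$ is analytic, it is not a cumulant generating function. If it were, there would be a random symmetric matrix $Y$ with $\ln\E[e^{\Tr(\theta Y)}]=F(\theta)-n$. For a unit vector $v$ we have $F(svv^\top)-n=e^s-1$, so $v^\top Yv$ would be Poisson distributed. Almost surely, the continuous function $v\mapsto v^\top Yv$ would then be integer-valued on a countable dense subset of the sphere, and hence constant. Thus $Y$ would be a multiple of the identity, and $F(\theta)=n$ would hold for all traceless $\theta$. This is false for $\theta=\operatorname{diag}(1,-1,0,\ldots,0)$.
\end{example}

\subsection{Mirror Descent as EW with a Fixed Projection Set}
\label{sec:strata}

We next put all information about $F$ in the prior. Fix disjoint, countable, dense sets $A_1,A_2,\ldots\subset\R^d$, for instance $A_k=\mathbb{Q}^d+k\sqrt2\,e_1$, and let
\[
\cP^\circ=\big\{P:\ \mu_P\in\cW,\ \ P(A_k)=2^{-k}\text{ for all }k\ge1\big\}.
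\]
The following result is proved in Appendix~\ref{app:strata}.

\begin{theorem}[One Projection Set for All Smooth Regularizers]\label{thm:strata}
Suppose that $F$ has a continuous, positive definite Hessian on $\Theta$, and let $Z\subseteq X$ be a compact set containing $w_1$. Then there is a prior $P_1\in\cP^\circ$, with finitely many atoms in each $A_k$, such that lazy and greedy EW with projection set $\cP^\circ$ satisfy $\mu_{P_t}=w_t$ as long as the corresponding MD iterates are defined and remain in $Z$.
\end{theorem}

If $\cW$ is a compact subset of $\Omega$, we may take $Z=\cW$, and the agreement holds in all rounds. If $\Theta=\R^d$, as in Example~\ref{ex:meg}, then continuity of the MD update provides a suitable $Z$ for any given bounds on the horizon, the gradients and the learning rates.

For $\cW=\R^d$, projecting onto $\cP^\circ$ simply renormalizes each $A_k$ separately. The theorem then says that
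\[
w_t=\sum_{k=1}^\infty2^{-k}w_t^{(k)},
\]
where $w_t^{(k)}$ is the prediction of an ordinary, unprojected EW algorithm with finitely many experts. All these algorithms use the same linear losses and the same learning rates as MD.

\section{Discussion}

We close with two remarks on what remains open. First, our results concern the expressive power of EW. The predictions are those of MD, so the regret is unchanged, and we make no claim that the priors and projections we construct are computationally convenient. It would be interesting to find realizations in closed form for specific algorithms, such as Matrix Exponentiated Gradient. Second, like the Gaussian distributions for Gradient Descent, our distributions may put mass outside $\cW$. For sampling in bandit problems one would prefer realizations supported on $\cW$. When $\cW$ is bounded, Pinsker's inequality shows that this requires strong convexity, but we do not have a characterization for that case.

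\appendix

\section{Proof of Theorem~\ref{thm:main} from Section~\ref{sec:main}}
\label{app:main}

It remains to show that (a) implies (b), for which we use three lemmas. The first improves the metric, and also shows that condition (a) is local.

\begin{lemma}\label{lem:local}
Suppose that every point of $X$ has a neighborhood in $X$ that carries a metric whose square is at most $B$. Then there is a metric $\rho$ on $X$ that satisfies $\rho^2\le B$ and induces the Euclidean topology.
\end{lemma}

\begin{proof}
Let $\delta(x,y)=\min\{B(x\|y),B(y\|x)\}^{1/2}$. Define $\rho(w,u)$ as the infimum of the length $\sum_i\delta(x_{i-1},x_i)$ over all finite chains $w=x_0,\ldots,x_n=u$ in $X$. This is a pseudometric with $\rho^2\le B$, so Euclidean convergence in $X$ implies convergence in $\rho$. It therefore suffices to show that, for every $w\in X$ and all small $r>0$,
\begin{equation}\label{eq:sep}
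\inf\{\rho(w,u):u\in X,\ \|u-w\|\ge r\}>0.
\end{equation}

We first note that $\delta(x,z)\le\delta(x,y)$ whenever $z$ lies on the segment from $x$ to $y$. Indeed,
\begin{align*}
B(y\|x)&=B(y\|z)+B(z\|x)+\inner{\theta_z-\theta_x}{y-z},\\
B(x\|y)&=B(x\|z)+B(z\|y)+\inner{\theta_y-\theta_z}{z-x},
\end{align*}
and both inner products are nonnegative by monotonicity of $\nabla F^*$.

Take $r$ so small that the compact set $C=\{x\in\cW:\|x-w\|\le2r\}$ lies in the given neighborhood of $w$, whose metric we call $\rho_0$. This metric is continuous because $\rho_0^2\le B$. Hence the numbers
\begin{align*}
c_1&=\min\{\rho_0(w,y):y\in C,\ \|y-w\|\ge r\},\\
c_2&=\min\{\delta(x,z):x,z\in C,\ \|x-w\|\le r,\ \|z-w\|=2r\}
\end{align*}
are positive, where $\min\emptyset=\infty$. In a chain from $w$ to a point $u$ with $\|u-w\|\ge r$, let $y$ be the first point with $\|y-w\|\ge r$ and let $x$ be its predecessor. If $y\in C$, then the chain up to $y$ lies in $C$ and has length at least $\rho_0(w,y)\ge c_1$. Otherwise the segment from $x$ to $y$ contains a point $z\in C$ with $\|z-w\|=2r$, and $\delta(x,y)\ge\delta(x,z)\ge c_2$. This proves \eqref{eq:sep}.
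\end{proof}

Write $\kl(p\|q)=p\ln\frac pq+(1-p)\ln\frac{1-p}{1-q}$. A \emph{coin of weight $m>0$} is a function on $X\times X$ of the form
\[
(u,w)\mapsto m\kl\big(p(u)\|p(w)\big),\qquad\text{with }p:X\to(0,1)\text{ continuous}.
\]
In the next two lemmas, $\rho$ is any metric that induces the Euclidean topology on $X$, and $U^r=\{x\in X:\rho(x,U)<r\}$. The asymmetry of $\kl$ allows a coin to be large on $U\times V$ and negligible away from this set, even on $V\times U$.

\begin{lemma}\label{lem:bump}
Let $U,V\subseteq X$ be nonempty with $\rho(U,V)\ge3r>0$, and let $N\ge3$. There is a coin $k$ of weight $1/N$ such that $k\le1$ everywhere, $k\ge\frac12$ on $U\times V$, and
\[
k(u,w)\le\frac{2(\ln N)^2}{Nr^2}\,\rho(u,w)^2\qquad\text{for all }(u,w)\notin U^r\times V^r.
\]
\end{lemma}

\begin{proof}
Let $\pi(s)=1/(1+e^s)$ and $p=\pi\circ\varphi$, where
\[
\varphi(x)=2\ln N\cdot\min\Big\{1,\frac{\rho(x,U)}r\Big\}+N\cdot\max\Big\{0,1-\frac{\rho(x,V)}r\Big\}.
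\]
With $a=\varphi(u)\ge0$ and $b=\varphi(w)\ge0$, the resulting coin satisfies
\begin{equation}\label{eq:klint}
Nk(u,w)=\kl\big(\pi(a)\|\pi(b)\big)=\int_a^b\big(\pi(a)-\pi(s)\big)\,ds,
\end{equation}
as one checks by differentiating in $b$. On $[0,\infty)$ we have $0<\pi\le\frac12$ and $0\le-\pi'(s)\le e^{-s}$, and also $\int_0^\infty\pi=\ln2$. Hence $Nk\le\frac12|b-a|\le\frac12(N+2\ln N)\le N$. On $U\times V$ we have $a=0$ and $b=N+2\ln N$, so $Nk\ge b/2-\ln2\ge N/2$.

For the last claim, note that \eqref{eq:klint} also gives $Nk\le\frac12e^{-\min\{a,b\}}(b-a)^2$. The sets $U^r$ and $V^r$ are at distance at least $r$. A pair $(u,w)\notin U^r\times V^r$ therefore falls in one of three cases.
\begin{itemize}
\item Neither point is in $V^r$. Then $|b-a|\le2\ln N\cdot\rho(u,w)/r$, so $Nk\le2(\ln N)^2\rho(u,w)^2/r^2$.
\item Neither point is in $U^r$. Then $\min\{a,b\}\ge2\ln N$ and $|b-a|\le N\rho(u,w)/r$, so $Nk\le\rho(u,w)^2/(2r^2)$.
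\item We have $u\in V^r$ and $w\in U^r$. Then $a\ge2\ln N\ge b$, so $Nk\le\int_b^a\pi\le\ln2\le\rho(u,w)^2/r^2$.
\end{itemize}
Since $2(\ln N)^2\ge1$, the claim holds in each case.
\end{proof}

\begin{lemma}\label{lem:coins}
Let $D:X\times X\to\R$ be continuous, zero on the diagonal, and such that $D\ge c\rho^2$ for some $c>0$. Then, for every $m>0$, $D$ is the pointwise sum of countably many coins of total weight $m$.
\end{lemma}

\begin{proof}
We first establish one step of the construction. Given a compact set $\cK\subseteq X\times X$ that avoids the diagonal, we claim that there is a finite sum of coins $S$, of arbitrarily small total weight, such that
\begin{equation}\label{eq:step}
S\le D/2\quad\text{on }X\times X,\qquad S\ge\kappa D\quad\text{on }\cK,\qquad\text{where }\kappa=4^{-d}/32.
\end{equation}

We may assume that $\cK$ is nonempty. Choose a compact set $C\subseteq X$ with $\cK\subseteq C\times C$. Intersecting $C$ with the closed cubes of a grid gives finitely many nonempty compact \emph{cells}, and each point lies in at most $2^d$ of them. Take the grid so fine that $D$ varies by at most $\frac12\min_{\cK}D$ on every product of two cells. Let $\mathcal I$ be the set of pairs of cells $(U,V)$ for which $U\times V$ meets $\cK$, and let $\gamma_{UV}=\min_{U\times V}D$. For $(U,V)\in\mathcal I$ we then have
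\begin{equation}\label{eq:gamma}
\gamma_{UV}\ge D(u,w)/2>0\qquad\text{for all }(u,w)\in(U\times V)\cap\cK.
\end{equation}
In particular, $U$ and $V$ are disjoint. The cells are compact for $\rho$, so for sufficiently small $r>0$:
\begin{enumerate}
\item[(i)] $\rho(U,V)\ge3r$, and $D\ge\gamma_{UV}/2$ on $U^r\times V^r$, for all $(U,V)\in\mathcal I$;
\item[(ii)] each point of $X$ lies in $U^r$ for at most $2^d$ cells $U$.
\end{enumerate}
For (ii), note that if the $r$-neighborhoods of $2^d+1$ cells had a common point for every $r$, then by compactness so would the cells themselves.

Let $k_{UV}$ be the coins from Lemma~\ref{lem:bump}, with a common $N$, and set
\[
S=\frac{4^{-d}}8\sum_{(U,V)\in\mathcal I}\gamma_{UV}\,k_{UV}.
\]
Fix $(u,w)$. By (ii), at most $4^d$ terms have $(u,w)\in U^r\times V^r$, and by (i) they contribute at most $D(u,w)/4$ together. The other terms contribute at most $C_0\frac{(\ln N)^2}N\rho(u,w)^2$, where $C_0$ does not depend on $u$, $w$ or $N$. For large $N$ this is at most $c\rho(u,w)^2/4\le D(u,w)/4$, which gives the upper bound in \eqref{eq:step}. The lower bound follows by keeping a single term with $(u,w)\in U\times V$ and using \eqref{eq:gamma}. The total weight tends to $0$ as $N\to\infty$, so the claim is proved.

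Since $X$ is the intersection of a closed and an open set, the complement of the diagonal in $X\times X$ is an increasing union of compact sets $\cK_1\subseteq\cK_2\subseteq\cdots$. Put $D_0=D$ and $D_n=D_{n-1}-S_n$, where $S_n$ is given by the claim for $D_{n-1}$ and $\cK_n$ and has total weight at most $2^{-n-1}m$. The recursion can be continued, because $D_n$ is continuous, vanishes on the diagonal and satisfies $D_n\ge2^{-n}c\rho^2$. On $\cK_n$ we have $0\le D_n\le(1-\kappa)D_{n-1}$. Hence $D_n\to0$ pointwise, that is, $D=\sum_nS_n$. Finally, a coin with constant bias $p\equiv\frac12$ is identically zero, and we add one such coin to bring the total weight up to $m$.
\end{proof}

\begin{proof}[Proof that (a) implies (b)]
By Lemma~\ref{lem:local} we may assume that $\rho$ induces the Euclidean topology.

\emph{Coins for the mean.} For a continuous function $f:X\to[0,\infty)$ and $n\ge0$, define
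\[
f_n(w)=\min\Big\{n,\ \inf_{u\in X}\big(f(u)+n\rho(u,w)\big)\Big\}.
\]
These functions are $\rho$-Lipschitz and increase pointwise from $f_0=0$ to $f$. For $n\ge1$, the function $(f_n-f_{n-1}+2^{-n})/(4n)$ is therefore $\rho$-Lipschitz, at most $\frac12$, and bounded away from $0$. Summing these functions with coefficients $4n$ gives $f+1$. We apply this to the positive and negative parts of each coordinate of $w$ and subtract, so that the added constants cancel. After enumerating all terms, we obtain
\begin{equation}\label{eq:mean}
w=\sum_{i=1}^\infty q_i(w)\,v_i,\qquad\sum_{i=1}^\infty q_i(w)\|v_i\|<\infty\qquad\text{for all }w\in X,
\end{equation}
where $v_i\in\R^d$ and each $q_i:X\to(0,\frac12]$ is $\rho$-Lipschitz and bounded away from $0$.

The inequality $\kl(p\|q)\le(p-q)^2/(q(1-q))$ provides constants $L_i\ge1$ such that $\kl(q_i(u)\|q_i(w))\le L_i\rho(u,w)^2$. Let $\lambda_i=2^{-i-1}/L_i$ and
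\[
D_{\mathrm{mean}}(u,w)=\sum_i\lambda_i\kl\big(q_i(u)\|q_i(w)\big).
\]
Then $\sum_i\lambda_i\le\frac12$ and $D_{\mathrm{mean}}\le\rho^2/2$. The series converges locally uniformly, so $D_{\mathrm{mean}}$ is continuous.

\emph{Coins for the remaining divergence.} Since $B-D_{\mathrm{mean}}\ge\rho^2/2$, Lemma~\ref{lem:coins} gives
\[
B(u\|w)-D_{\mathrm{mean}}(u,w)=\sum_jm_j\kl\big(p_j(u)\|p_j(w)\big),\qquad\text{with }\sum_jm_j=1-\sum_i\lambda_i.
\]

\emph{Placing the outcomes in $\R^d$.} Introduce two labels for each $i$, with probabilities $\lambda_iq_i(w)$ and $\lambda_i(1-q_i(w))$. Likewise, introduce two labels for each $j$, with probabilities $m_jp_j(w)$ and $m_j(1-p_j(w))$. This defines a distribution $\omega_w$ on a countable set of labels $z$. Let $y_z=v_i/\lambda_i$ if $z$ is the first label of $i$, and let $y_z=0$ for all other labels. Let $\nu_z$ be the uniform distribution on the two points $y_z\pm\varepsilon_ze_1$. We choose the numbers $\varepsilon_z\in(0,1)$ one at a time so that the supports are disjoint, which excludes only finitely many values at each step. Now put
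\[
Q_w=\sum_z\omega_w(z)\,\nu_z.
\]
By \eqref{eq:mean}, $Q_w$ has a finite first moment and mean $w$. The $\nu_z$ have disjoint supports and do not depend on $w$, so
\[
\KL(Q_u\|Q_w)=\KL(\omega_u\|\omega_w)=D_{\mathrm{mean}}(u,w)+\sum_jm_j\kl\big(p_j(u)\|p_j(w)\big)=B(u\|w),
\]
where the second equality is the chain rule. Thus $(Q_w)$ is a discrete realization of $F$ on $X$.
\end{proof}

\section{Proofs for Section~\ref{sec:condition}}
\label{app:cor}

\subsection{Proof of Corollary~\ref{cor:smooth}}

\begin{proof}
Let $G$ be convex with an $L$-Lipschitz gradient on a ball of radius $3r$, and let $x$ and $y$ be within distance $r$ of its center. For $v=\nabla G(y)-\nabla G(x)$, the point $y-v/L$ still lies in the ball. The function $B_G(\cdot\|x)$ has an $L$-Lipschitz gradient there, which equals $v$ at $y$. Hence
\[
0\le B_G(y-v/L\,\|\,x)\le B_G(y\|x)-\frac{\|v\|^2}{2L}.
\]
For $G=F^*$ this gives $B(u\|w)\ge\|\theta_u-\theta_w\|^2/(2L)$ locally. For $G=F$ it gives $B(u\|w)=B_F(\theta_w\|\theta_u)\ge\|u-w\|^2/(2L)$ locally. Both lower bounds are squares of metrics, so Lemma~\ref{lem:local} yields condition (a) of Theorem~\ref{thm:main}.
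\end{proof}

\subsection{Proof of Corollary~\ref{cor:oned}}

\begin{proof}
Write $\psi=(F^*)'$. Suppose first that $\psi'$ does not vanish almost everywhere on any interval in $X$, and let $f=\min\{1,\psi'\}$. Then $\rho(u,w)=|\int_w^uf|/\sqrt2$ is a metric on $X$. Since $\psi$ is increasing, $\psi(y)-\psi(w)\ge\int_w^yf$ for $y\ge w$. For $w<u$ we therefore have
\[
B(u\|w)=\int_w^u\big(\psi(y)-\psi(w)\big)\,dy\ge\int_w^uf(y)\int_w^yf(s)\,ds\,dy=\rho(u,w)^2.
\]
The same argument applies to $B(w\|u)=\int_w^u(\psi(u)-\psi(y))\,dy$. So condition (a) holds.

Conversely, suppose that $\psi'=0$ almost everywhere on $[a,b]\subseteq X$, where $a<b$. The Stieltjes measure $\nu$ of $\psi$ on $[a,b]$ then has no atoms and is concentrated on a Lebesgue null set. For every $\varepsilon>0$ there is thus a finite union of intervals $A\subseteq[a,b]$, of total length at most $\varepsilon$, with $\nu([a,b]\setminus A)\le\varepsilon$. The endpoints of these intervals partition $[a,b]$ into intervals $J=[x,y]$, each of which satisfies $B(x\|y)+B(y\|x)=|J|\,\nu(J)$. Suppose that $\rho$ is a metric as in (a). We apply the triangle inequality, and then the Cauchy-Schwarz inequality separately to the intervals inside and outside $A$:
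\[
\rho(a,b)\le\sum_J\sqrt{|J|\,\nu(J)}\le\sqrt{\varepsilon\,\nu([a,b])}+\sqrt{(b-a)\,\varepsilon}.
\]
Letting $\varepsilon\to0$ gives $\rho(a,b)=0$, a contradiction.
\end{proof}

\section{Proofs for Section~\ref{sec:universal}}

For a distribution $K$ with cumulant generating function $\Lambda$, the \emph{tilt of $K$ by $\theta$} is the distribution $e^{\inner{\theta}{x}-\Lambda(\theta)}dK(x)$. Its mean is $\nabla\Lambda(\theta)$ and its covariance is $\nabla^2\Lambda(\theta)$.

\subsection{Proof of Theorem~\ref{thm:gauss}}
\label{app:gauss}

\begin{proof}
We reserve a small ball for the coins and let the rest of the Gaussian carry the mean. Let $\Gamma=\normal(0,\sigma^2I)$, with density $\phi$. Let $A$ be the ball of radius $r$ around $0$, let $m=\Gamma(A)$, and let $\Lambda$ be the cumulant generating function of $K=\Gamma(\cdot\mid A^c)$. It is finite on $\R^d$.

The tilt of $K$ by $\theta$ is $\normal(\sigma^2\theta,\sigma^2I)$ conditioned on $A^c$. For $\ell=0,1,2$ and every $y\in\R^d$,
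\[
\int_A\|x-y\|^\ell\phi(x-y)\,dx\le\operatorname{vol}(A)\,\sup_z\|z\|^\ell\phi(z),
\]
and this bound tends to $0$ with $r$. Consequently, $m\to0$ and $\nabla^2\Lambda(\theta)\to\sigma^2I$ uniformly in $\theta$ as $r\to0$. Because $\sigma^2>1/\alpha$, we can fix $r$ and $s$ such that
\[
\nabla^2\Lambda\succeq sI\quad\text{on }\R^d,\qquad s(1-m)>1/\alpha.
\]
Then $\nabla\Lambda$ is a bijection of $\R^d$, and its inverse $\nabla\Lambda^*$ is $(1/s)$-Lipschitz. Let $K_y$ be the tilt of $K$ with mean $y$. By symmetry, $K_0=K$. Direct computation gives $\KL(K_y\|K_{y'})=B_{\Lambda^*}(y\|y')$, which is continuous and at most $\|y-y'\|^2/(2s)$.

Put $y_w=(w-w_1)/(1-m)$ and
\[
D(u,w)=B(u\|w)-(1-m)\KL(K_{y_u}\|K_{y_w})\ \ge\ \frac12\Big(\alpha-\frac1{s(1-m)}\Big)\|u-w\|^2.
\]
Lemma~\ref{lem:coins}, with the Euclidean metric, gives $D(u,w)=\sum_jm_j\kl(p_j(u)\|p_j(w))$ with $\sum_jm_j=m$. Under $\Gamma$, the norm $\|x\|$ has a continuous distribution. We can therefore partition $A$, up to a null set, into spherical shells $S_j$ and $S_j'$ centered at $0$, with
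\[
\Gamma(S_j)=m_jp_j(w_1),\qquad\Gamma(S_j')=m_j\big(1-p_j(w_1)\big).
\]
Let $Q_w$ be the translate by $w_1$ of the distribution
\[
(1-m)K_{y_w}+\sum_jm_j\Big(p_j(w)\,\Gamma(\cdot\mid S_j)+\big(1-p_j(w)\big)\,\Gamma(\cdot\mid S_j')\Big).
\]
Every shell has conditional mean $0$, so $Q_w$ has mean $w_1+(1-m)y_w=w$. The components live on disjoint sets, so the chain rule gives
\[
\KL(Q_u\|Q_w)=(1-m)\KL(K_{y_u}\|K_{y_w})+D(u,w)=B(u\|w).
\]
Thus $(Q_w)$ is a realization on $X$, and $Q_{w_1}=\normal(w_1,\sigma^2I)$ by the choice of the shells. Outside a bounded set, each $Q_w$ is proportional to a Gaussian distribution, so its Laplace transform is finite everywhere. Lemma~\ref{lem:real} completes the proof.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:strata}}
\label{app:strata}

We will write $F$, on a compact set and up to a constant, as an exact average of cumulant generating functions. The following lemma provides the individual terms.

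\begin{lemma}\label{lem:laplace}
Let $C\subset\R^d$ be compact and convex. Let $G$ be twice continuously differentiable near $C$, with $\nabla^2G\succ0$ on $C$, and let $\varepsilon>0$. Then the following holds for all sufficiently small $m>0$. Every dense set $A\subseteq\R^d$ carries a finitely supported distribution $K$ whose atoms have norm at most $(\max_C\|\nabla G\|+\varepsilon)/m$ and whose cumulant generating function $\Lambda$ satisfies
\[
\|m\nabla\Lambda-\nabla G\|\le\varepsilon\qquad\text{and}\qquad\|m\nabla^2\Lambda-\nabla^2G\|_{\mathrm{op}}\le\varepsilon\qquad\text{on }C.
\]
\end{lemma}

\begin{proof}
Choose a bounded, open, convex set $U\supseteq C$ on which $aI\preceq\nabla^2G\preceq LI$ for some $a,L>0$, and on which $\|\nabla G\|\le\max_C\|\nabla G\|+\varepsilon/2$. Then $\nabla G$ is injective on $U$. By the inverse function theorem, it maps $U$ onto a bounded open set $Y$ and has a continuously differentiable inverse $\vartheta:Y\to U$. Define
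\[
H(y)=\inner{y}{\vartheta(y)}-G(\vartheta(y)),\qquad J_\theta(y)=H(y)-\inner{\theta}{y}+G(\theta)=B_G(\theta\|\vartheta(y)).
\]
We have $\nabla H=\vartheta$ and $\nabla^2H(y)=\nabla^2G(\vartheta(y))^{-1}$. For $\theta\in C$, the function $J_\theta$ and its gradient vanish at $\nabla G(\theta)$, and
\begin{equation}\label{eq:dom}
J_\theta(y)\ge\frac a2\|\theta-\vartheta(y)\|^2\ge\frac a{2L^2}\|y-\nabla G(\theta)\|^2\qquad\text{for all }y\in Y.
\end{equation}

Let $\bar K$ be the law of $y/m$ when $y$ has density proportional to $e^{-H(y)/m}$ on $Y$, and let $\bar\Lambda$ be its cumulant generating function. Under the tilt of $\bar K$ by $\theta$, the density of $y$ is proportional to $e^{-J_\theta(y)/m}$. In terms of $z=(y-\nabla G(\theta))/\sqrt m$ we get
\[
m\nabla\bar\Lambda(\theta)=\nabla G(\theta)+\sqrt m\,\E[z],\qquad m\nabla^2\bar\Lambda(\theta)=\Cov(z).
\]
Consider any sequences $m_n\to0$ and $\theta_n\to\theta$ in $C$. The unnormalized density of $z$ is
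\[
\exp\big(-J_{\theta_n}(\nabla G(\theta_n)+\sqrt{m_n}\,z)/m_n\big),
\]
understood to be $0$ when the argument of $J_{\theta_n}$ lies outside $Y$. By Taylor's theorem it converges pointwise to $\exp(-\frac12z^\top\nabla^2G(\theta)^{-1}z)$, and by \eqref{eq:dom} it is at most $\exp(-a\|z\|^2/(2L^2))$. Dominated convergence gives $\E[z]\to0$ and $\Cov(z)\to\nabla^2G(\theta)$. Since $C$ is compact, it follows that $m\nabla\bar\Lambda\to\nabla G$ and $m\nabla^2\bar\Lambda\to\nabla^2G$ uniformly on $C$ as $m\to0$.

Fix any $m$ for which both errors are at most $\varepsilon/2$. Partition the bounded set $Y/m$ into finitely many small pieces, and move the mass of each piece to a nearby point of $A$. As the displacements tend to $0$, the Laplace transform and its first two derivatives converge to those of $\bar K$, uniformly on $C$. A sufficiently fine discretization therefore has all the required properties.
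\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:strata}]
Let $C\subset\Theta$ be the convex hull of $\{\theta_w:w\in Z\}$, which is compact. We construct integers $0=k_0<k_1<\cdots$ and finitely supported distributions $K_k$ on $A_k$, with cumulant generating functions $\Lambda_k$, such that each remainder
\[
G_n=F-\sum_{k\le k_n}2^{-k}\Lambda_k
\]
has a positive definite Hessian on $C$. This holds for $G_0=F$. Write $s_n=\max_C\|\nabla G_n\|$.

Given $G_{n-1}$, choose $\varepsilon\in(0,2^{-n}]$ such that $\frac12\nabla^2G_{n-1}\succ\varepsilon I$ on $C$. Apply Lemma~\ref{lem:laplace} to $G=G_{n-1}/2$, with $m=2^{-k_n}$ for a sufficiently large $k_n>k_{n-1}$ and with $A=A_{k_n}$. This defines $K_{k_n}$. For $k_{n-1}<k<k_n$, let $K_k$ be a point mass at an element of $A_k$ of norm at most $2^{-n}$, so that $\Lambda_k$ is linear. Then
\[
\nabla^2G_n\succeq\tfrac12\nabla^2G_{n-1}-\varepsilon I\succ0\quad\text{on }C,\qquad s_n\le\tfrac12s_{n-1}+2^{1-n}.
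\]
The construction can thus be continued, and $\sum_ns_n<\infty$. If $r_k$ denotes the largest norm of an atom of $K_k$, then
\begin{equation}\label{eq:radii}
\sum_k2^{-k}r_k\le1+\sum_{n\ge1}\big(\tfrac12s_{n-1}+2^{-n}\big)<\infty.
\end{equation}
We have $\|\nabla\Lambda_k\|\le r_k$ and $|\Lambda_k(\theta)|\le r_k\|\theta\|$, so both series below converge absolutely and uniformly on $C$. Since $s_n\to0$ and $C$ is convex,
\begin{equation}\label{eq:average}
\nabla F=\sum_k2^{-k}\nabla\Lambda_k\qquad\text{and}\qquad F=\sum_k2^{-k}\Lambda_k+\text{constant}\qquad\text{on }C.
\end{equation}

For $w\in Z$, let $Q_w$ be the mixture, with weights $2^{-k}$, of the tilts of the $K_k$ by $\theta_w$. By \eqref{eq:radii} it has a finite first moment, and by \eqref{eq:average} its mean is $\nabla F(\theta_w)=w$. Hence $Q_w\in\cP^\circ$. On all of $A_k$ we may take
\[
\ln\frac{dQ_u}{dQ_w}(x)=\inner{\theta_u-\theta_w}{x}-\Lambda_k(\theta_u)+\Lambda_k(\theta_w).
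\]
Then $\xi_{u,w}$ equals the constant $F(\theta_u)-F(\theta_w)-\Lambda_k(\theta_u)+\Lambda_k(\theta_w)$ on $A_k$, and \eqref{eq:average} shows that $\E_P[\xi_{u,w}]=0$ for every $P\in\cP^\circ$. For $P=Q_u$ this reads
\[
\KL(Q_u\|Q_w)=\inner{\theta_u-\theta_w}{u}-F(\theta_u)+F(\theta_w)=B(u\|w).
\]
So $(Q_w)$ is a realization on $Z$ and $\cP^\circ\subseteq\cP_Q$. The theorem now follows from Lemma~\ref{lem:real} with $\cP=\cP^\circ$.
\end{proof}

\end{document}
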